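# Posterior Contraction Rates for Kolmogorov–Arnold Networks of Fixed Size with I.I.D. Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The available contraction theory for Bayesian Kolmogorov–Arnold networks (KANs) uses a spike-and-slab prior, a growing width, a growing slab scale and, for adaptation, a hyperprior. We show that none of these is needed. Take a KAN of fixed width and depth whose splines live on the unbounded half-integer grid. Omit the SiLU term from every $\ell$-th layer, and draw all remaining coefficients independently from one density with tails $\exp(-|u|^\alpha)$. If $\kappa=\alpha/\ell\ge1$ and the network is large enough, the ordinary posterior adapts to the intrinsic smoothness $\tilde s$ of an anisotropic Besov function. It contracts at the rate $n^{-\tilde s/(2\tilde s+\kappa)}$ up to logarithms, and no fixed width and depth improve this exponent. Thus standard Laplace coefficients make a spline-only KAN near-minimax. Standard Gaussian coefficients double the dimension in its rate, and become near-minimax once SiLU terms are added to alternate layers. The upper bounds extend, adaptively, to compositional Besov spaces.

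## 1 Introduction

A Kolmogorov–Arnold network places a trainable univariate function on each edge of a layered graph and adds these functions at the nodes (Liu et al., 2024). The usual edge is a B-spline expansion plus a multiple of the SiLU function. Kratsios et al. (2025) obtained approximation rates for KANs in Besov norms. Liu, Chatzi and Lai (2025) obtained regression rates for targets that have a smooth KAN representation.

Oh, Lee, Lin and Lee (2026) proved that sparse Bayesian KANs contract at the rate $n^{-\tilde s/(2\tilde s+1)}(\log n)^{1/2}$ over anisotropic Besov spaces. Their prior sets almost all coefficients to zero. Its width and slab scale grow polynomially in a model size, which is either tuned to $n$ and $\tilde s$ or given a hyperprior. Unusually, their knots are never refined: the spacing stays at $1/2$ while the range of the grid grows. Their experiments, on the other hand, use width four and the same continuous prior for every coefficient and sample size.

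Sparsity can be avoided for ReLU networks, but growth cannot, because a ReLU network of fixed size is a parametric model. Kong and Kim (2025) treat general dense priors on architectures that grow with $n$. Castillo and Egels (2025) and Agapiou et al. (2026) obtain adaptation from heavy tails, with sizes and scales that depend on $n$. See also Lee et al. (2025) for sparse priors and Nguyen et al. (2026) for sieve-free priors. The deep Gaussian process priors of Finocchio and Schmidt-Hieber (2023) and Castillo and Randrianarisoa (2025) adapt through hyperpriors.

The fixed knot spacing of Oh et al. suggests a question. *If their grid is simply extended to the whole line, does a fixed graph with i.i.d. coefficients already give an adaptive, near-minimax posterior?*

To see why it might, consider two consecutive edges. If the first has slope $N$, it spreads $[0,1]$ over $2N$ knot intervals of the second. The other coefficients of the second edge are never read, so they need no spike. The range of a hidden node therefore acts as a model size, and the tail of the coefficient law acts as its hyperprior. The closest earlier idea is the randomly rescaled Gaussian field of van der Vaart and van Zanten (2009), where the rescaling has a purpose-built prior. Here an ordinary coefficient does the rescaling. We also use the observation of Vladimirova et al. (2019) that multiplying weights across layers makes tails heavier.

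We make three contributions. First, we answer the question affirmatively for the ordinary posterior, over anisotropic and compositional Besov spaces, including the spatially inhomogeneous range $p<2$. To our knowledge, no such result was known for an i.i.d. prior on a fixed graph with no dependence on $n$. Second, we determine the exact contraction exponent for lighter tails. This shows that the SiLU term, on which the main approximation theorem of Oh et al. does not rely, can change the statistical rate. Third, we show that with SiLU terms on all edges, the fractional posterior is near-minimax for Gaussian, Laplace and Student coefficients alike.

## 2 Model assumptions and setup

**Notation.** Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the true function, the architecture and the prior. They never depend on $n$ or on the size parameters $N$ and $\rho$ below. We write $\operatorname{clip}(u)=\min\{1,\max\{-1,u\}\}$, and $\mathcal N$ denotes a covering number.

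**Regression model.** The data $\mathcal D_n$ are $n$ independent pairs $(X_i,Y_i)$, with $X_i\sim P_X$ on $[0,1]^d$ and $Y_i\mid X_i\sim N(f_0(X_i),\sigma_0^2)$. As in Oh et al., the likelihood has mean $\bar f_\theta=\operatorname{clip}\circ f_\theta$ and unknown variance $\sigma^2$. For $\tau\in(0,1]$, let $\Pi_\tau(\cdot\mid\mathcal D_n)$ be the posterior formed with the likelihood raised to the power $\tau$. The *ordinary* posterior has $\tau=1$. Put
$$\mathsf d(\theta,\sigma)=\|\bar f_\theta-f_0\|_{L^2(P_X)}+|\sigma^2-\sigma_0^2|.$$
Contraction at rate $\epsilon_n$ means that $\Pi_\tau(\mathsf d>M_n\epsilon_n\mid\mathcal D_n)\to0$ in probability whenever $M_n\to\infty$.

### 2.1 Kolmogorov–Arnold networks

Fix a degree $m\ge2$. Let $\psi_m$ be the cardinal B-spline supported on $[0,m+1]$, and let $B_k(u)=\psi_m(2u-k)$ for $k\in\mathbb Z$. An edge $e$ carries the function
$$\phi_e(u)=\sum_{k\in\mathbb Z}\theta_{e,k}B_k(u)+\vartheta_e\operatorname{SiLU}(u),\qquad \operatorname{SiLU}(u)=\frac{u}{1+e^{-u}}.$$
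At most $m+1$ terms of the sum are nonzero at any point. The network is $f_\theta=\Phi_{L-1}\circ\dots\circ\Phi_0$. Its layers are fully connected with widths $(d,D,\dots,D,1)$, and each node is the sum of its incoming edges.

The network has *period* $\ell\in\mathbb N$ if the SiLU weights are fixed at zero in $\Phi_0,\Phi_\ell,\Phi_{2\ell},\dots$ and are free elsewhere. Period 1 is the spline-only KAN. Period 2 has SiLU terms in alternate layers. The vector $\theta$ collects all spline coefficients and all free SiLU weights. Although $\theta$ is infinite, each $f_\theta$ reads only finitely many of its entries on $[0,1]^d$.

### 2.2 Anisotropic Besov spaces

For $\mathbf s\in(0,\infty)^d$, let $\underline s$ and $\bar s$ be its smallest and largest entries. Let $\tilde s=(\sum_i s_i^{-1})^{-1}$ and $r_0=\lfloor\bar s\rfloor+1$. Define
$$w_{r_0,p}(f,\boldsymbol\lambda)=\sup_{|h_i|\le\lambda_i}\|\Delta_h^{r_0}f\|_{L^p},$$
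where differences that leave the cube are set to zero. For $0<p,q\le\infty$, the space $\mathcal B^{\mathbf s}_{p,q}([0,1]^d)$ has the quasi-norm
$$\|f\|_{L^p}+\Big\|\Big(2^j\,w_{r_0,p}\big(f,(2^{-j/s_i})_{i\le d}\big)\Big)_{j\ge0}\Big\|_{\ell^q}.$$
When $\tilde s>(1/p-1/2)_+$, the minimax rate on its balls is $n^{-\tilde s/(2\tilde s+1)}$ (see Suzuki and Nitanda, 2021). In the isotropic case $\tilde s=s/d$.

## 3 Main results

**Assumptions.** Fix $r\in\mathbb N$ and $\delta>0$. These two numbers describe the range over which the posterior adapts.

- **(A1)** $f_0\in\mathcal B^{\mathbf s}_{p,q}([0,1]^d)$, $\|f_0\|_\infty\le1$ and $\bar s<r$. If $p<2$, then $\tilde s\ge(1+\delta)/p-1/2$.
- **(A2)** $P_X$ has a bounded density.
- **(A3)** $0<\underline\sigma<\sigma_0<\overline\sigma<\infty$.

Every class with $\tilde s>(1/p-1/2)_+$ satisfies the smoothness conditions for some $(r,\delta)$. The spline degree need not exceed the smoothness.

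Under the prior $\Pi$, the entries of $\theta$ are i.i.d. with density $\pi$, and $\sigma^2$ is independent of them. Unless stated otherwise, $V(u)=u^\alpha$ for some $\alpha>0$. The constants $c_i$ are positive.

- **(B1)** $\pi(u)\ge c_1e^{-c_2V(|u|)}$ for all $u$.
- **(B2)** $\pi(u)\le c_3e^{-c_4V(|u|)}$ for all $u$.
- **(B3)** The prior on $\sigma^2$ is supported on $[\underline\sigma^2,\overline\sigma^2]$, with density bounded away from zero there.

For a network of period $\ell$, set $\kappa=\alpha/\ell$.

**Proof strategy.** A network whose nodes stay in $[-\rho,\rho]$ reads $O(\rho)$ coefficients, which gives entropy of order $\rho\log n$. A spline edge is bounded by the coefficients it reads, so node values can compound through at most $\ell$ layers. Leaving $[-\rho,\rho]$ therefore has prior probability at most $\exp(-c\rho^\kappa)$ (Lemma B.7).

For the prior mass we need an approximant with error $N^{-\tilde s}$ that has $O(1)$ nodes, node values $O(N)$, and only $O(1)$ large parameters. The approximant of Oh et al. has order $N$ nodes, so we build a different one. It stores an adaptive partition in spline coefficients and locates $x$ in a bounded number of lookups (Lemmas B.4 and B.5). The resulting prior cost is $N\log N+N^\kappa$, which we balance against $nN^{-2\tilde s}$.

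### 3.1 I.i.d. priors

**Theorem 3.1 (Adaptive contraction).** *There are $L_*,D_*$, depending only on $(d,r,\delta,\ell)$, with the following property. Take a network of period $\ell$ with fixed $L\ge L_*$ and $D\ge D_*$. Assume (A1)–(A3), (B1)–(B3) and $\kappa\ge1$. Then the ordinary posterior contracts at the rate*
$$\epsilon_n=\begin{cases}(n/\log n)^{-\tilde s/(2\tilde s+1)}(\log n)^{1/2},&\kappa=1,\\[2pt] n^{-\tilde s/(2\tilde s+\kappa)},&\kappa>1.\end{cases}$$
*If (B1) and (B2) hold instead with $V(u)=u^\ell\log(e+u)$, the rate is $(n/\log n)^{-\tilde s/(2\tilde s+1)}$.*

*Proof.* See Appendix C.2.

The last rate is slightly faster than that of Oh et al., since $\tilde s/(2\tilde s+1)<1/2$.

**Example 3.2 (Laplace coefficients).** A spline-only KAN with standard Laplace coefficients has $\kappa=1$, so it is adaptive and near-minimax.

**Example 3.3 (Gaussian coefficients).** Let all parameters be standard normal. With SiLU terms in alternate layers, $\kappa=1$ and the posterior is near-minimax. Without SiLU terms, $\kappa=2$ and the isotropic rate is $n^{-s/(2s+2d)}$. Finite Gaussian mixtures behave in the same way.

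**Remark 3.4 (Finite grids).** Theorem 3.1 also holds if the grid is cut off at $\pm H_n$, for any $H_n\ge n$. Setting the outer coefficients to zero preserves Lemma B.7, and the approximant in the proof has node values $o(n)$.

### 3.2 Sharpness of the exponent

**Theorem 3.5 (Lower bound).** *Take a network of period $\ell$ with any fixed $L$ and $D$. Assume (A3), (B2), (B3) and $\kappa\ge1$, and let $P_X$ be uniform. For all $\mathbf s,p,q$, there is an $f_0$ in the unit ball of $\mathcal B^{\mathbf s}_{p,q}$, with $\|f_0\|_\infty\le1$, such that*
$$\liminf_{n\to\infty}\mathbb E\,\Pi_\tau\big(\|\bar f_\theta-f_0\|_{L^2}\le n^{-a}\mid\mathcal D_n\big)=0$$
*for every $a>\tilde s/(2\tilde s+\kappa)$ and every $\tau\in(0,1]$. If the hypotheses of Theorem 3.1 also hold, the limit inferior is a limit.*

*Proof.* See Appendix C.3.

So the loss in Example 3.3 is real. It cannot be repaired by tempering or by any fixed increase in width or depth.

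### 3.3 Fractional posteriors

When $\kappa<1$, large node values are too likely for our sieve. They do no harm to a fractional posterior.

**Theorem 3.6 (SiLU terms on every edge).** *Let all SiLU weights be free. Assume (A1)–(A3), (B3), and (B1) for some $\alpha>0$. Let $L\ge L_*$ and $D\ge D_*$, with the constants of Theorem 3.1 for $\ell=\lceil\alpha\rceil$. For every $\tau\in(0,1)$, the posterior $\Pi_\tau$ contracts at the rate $(n/\log n)^{-\tilde s/(2\tilde s+1)}$.*

*Proof.* See Appendix C.4.

### 3.4 Extension to compositional anisotropic Besov spaces

We use the class studied by Oh et al. Let $f_0=g_J\circ\dots\circ g_1$, with dimensions $d^{(0)}=d,d^{(1)},\dots,d^{(J)}=1$. For $j<J$, the map $g_j$ sends $[0,1]^{d^{(j-1)}}$ into $[0,1]^{d^{(j)}}$, and $g_J$ is real-valued. Each component of $g_j$ depends on $t^{(j)}$ coordinates and, as a function of them, lies in $\mathcal B^{\mathbf s^{(j)}}_{p,q}$. Put
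$$\gamma_j=\underline s^{(j)}\Big(1-\frac1{p\tilde s^{(j)}}\Big),\qquad \Gamma_j=\prod_{k>j}(\gamma_k\wedge1),\qquad \tilde s^*=\min_j\tilde s^{(j)}\Gamma_j .$$

- **(D1)** $\|f_0\|_\infty\le1$, $J\le\bar J$, all $d^{(j)}\le\bar d$, and all $\bar s^{(j)}<r$. If $p<2$, then $\tilde s^{(1)}\ge(1+\delta)/p-1/2$.
- **(D2)** For $j\ge2$, we have $\tilde s^{(j)}\ge(1+\delta)/p$, and $\gamma_j\ne1$ if $q>1$.

For $j\ge2$ we take the continuous versions of the components. They are Hölder continuous with exponent $\gamma_j\wedge1$ (Oh et al., 2026, Appendix B.3).

**Theorem 3.7 (Compositional spaces).** *Theorems 3.1 and 3.6 hold with (D1) and (D2) in place of (A1), and with $\tilde s^*$ in place of $\tilde s$. The constants $L_*,D_*$ then depend only on $(\bar J,\bar d,r,\delta,\ell)$.*

*Proof.* See Appendices C.2 and C.4.

The compositional prior of Oh et al. is tuned to $\tilde s^*$. Here one prior serves all graphs and all smoothness parameters allowed by (D1) and (D2).

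## 4 Conclusion and discussion

On an unbounded grid with fixed spacing, the locality of B-splines does the work of sparsity, and the tail of the coefficient law does the work of a hyperprior. For $\kappa=\alpha/\ell\ge1$ the contraction exponent is exactly $\tilde s/(2\tilde s+\kappa)$, so it is minimax only at $\kappa=1$.

Several questions remain. We do not determine the rate of the ordinary posterior when $\kappa<1$, or for deep networks with SiLU terms in every layer. Our sizes $L_*$ and $D_*$ are not optimized and are far larger than those used in practice. We have kept the output clipping of Oh et al. Finally, entropy-optimal approximants like those of Nagler (2026) for ReLU networks might reduce the logarithmic factors.

## A Preliminaries

**Splines.** A *spline* is a function $\sum_kw_kB_k$. We use three standard facts (de Boor, 2001).

- **(S1)** $B_k\ge0$, $\sum_kB_k=1$ and $\sum_k\xi_kB_k(u)=u$, where $\xi_k$ is the midpoint of the support of $B_k$.
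- **(S2)** A spline with coefficients bounded by $\rho$ is $4\rho$-Lipschitz.
- **(S3)** On a fixed bounded interval, a polynomial of degree at most 2 with coefficients bounded by $a$ equals a spline with $O(1)$ nonzero coefficients, each $O(a)$.

**Local polynomials.** Let $\mathcal P$ be the polynomials of degree less than $r$ in each variable, with $r\ge r_0$. Let $Q$ be a box with side lengths $\boldsymbol\lambda$. For $0<p<\infty$, Whitney's inequality in averaged form states that
$$\inf_{\Psi\in\mathcal P}\|g-\Psi\|_{L^p(Q)}^p\lesssim\frac1{|Q|}\int_{|h_i|\le\lambda_i}\int_{\{x:\ x,\,x+r_0h\in Q\}}|\Delta_h^{r_0}g(x)|^p\,dx\,dh. \tag{1}$$
For $p=\infty$ it holds with suprema. See DeVore and Popov (1988) and DeVore and Sharpley (1993) for cubes; boxes follow by rescaling the axes. By the same rescaling, the quantities $|Q|^{-1/p}\|\Psi\|_{L^p(Q)}$ for different $p$ are equivalent on $\mathcal P$, uniformly in $Q$.

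**Likelihoods.** Our conditional means and variances lie in a compact set. Hence the Hellinger distance between two models is equivalent to $\|f-f'\|_{L^2(P_X)}+|\sigma^2-\sigma'^2|$. The Kullback–Leibler divergence from the truth and the second moment of the log-likelihood ratio are both $O(\mathsf d^2)$.

Let $\Lambda_n$ be the likelihood ratio against the truth. If $n\bar\epsilon_n^2\to\infty$, then Jensen's and Chebyshev's inequalities give, with probability tending to one,
$$\int\Lambda_n^\tau\,d\Pi\ge\Pi(\mathsf d\le\bar\epsilon_n)\,e^{-C_0n\bar\epsilon_n^2}. \tag{2}$$
Here $C_0$ depends only on $\underline\sigma$ and $\overline\sigma$.

In this model, Theorem 8.9 of Ghosal and van der Vaart (2017) takes the following form. Let $\bar\epsilon_n\lesssim\epsilon_n\to0$ and $n\bar\epsilon_n^2\gtrsim\log n$. Suppose that for a sufficiently large constant $C$ there are classes $\mathcal F_n$ with
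$$-\log\Pi(\mathsf d\le\bar\epsilon_n)\lesssim n\bar\epsilon_n^2,\qquad \Pi(\bar f_\theta\notin\mathcal F_n)\le e^{-Cn\bar\epsilon_n^2},\qquad \log\mathcal N(\epsilon_n,\mathcal F_n,\|\cdot\|_\infty)\lesssim n\epsilon_n^2. \tag{3}$$
Then the ordinary posterior contracts at the rate $\epsilon_n$.

## B Auxiliary results

### B.1 Exact B-spline representations

**Definition B.1.** An *$N$-program* with $t$ inputs and $P$ instructions computes *registers* $z_1,\dots,z_{t+P}$. The first $t$ are the inputs, and
$$z_k=\phi_k\Big(a_{k,0}+\sum_{i<k}a_{k,i}z_i\Big),\qquad t<k\le t+P.$$
Here $a_{k,i}=O(N)$, and $\phi_k$ is a spline with coefficients $O(1)$. The output is the last register.

By (S1), all registers are $O(1)$ for bounded inputs. Programs can be concatenated.

**Lemma B.2 (Elementary programs).** *Let $M\asymp N$ be an integer with $M\ge N\vee3$, and let $A\in\mathbb N$. Each of the following operations takes a number of instructions that depends only on $A$.*

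1. *Computing the product of two registers. Also, computing an affine combination of registers with $O(N)$ coefficients, exactly whenever its value lies in a prescribed bounded interval.*
2. *Mapping $\nu/M$ to $y_\nu$ for $\nu=0,\dots,M-1$, for any given numbers $y_\nu=O(1)$.*
3. *Mapping $z$ to $\lfloor Mz\rfloor/M$, exactly whenever $z\in[0,1)$ and $\operatorname{dist}(Mz,\mathbb Z)\ge M^{-A}$.*
4. *Mapping $z$ to $\min\{1,z_+\}$, with error at most $M^{-A}$.*

*Proof.* Part 1 follows from (S3) and $4zz'=(z+z')^2-(z-z')^2$.

For a bounded function $F$, put $\mu=2(m+1)$ and
$$\widetilde F(w)=\sum_kF(\xi_k/\mu)B_k(\mu w).$$
By (S1), this is an average of $F$ over points of $[w-\frac18,w+\frac18]$ whose barycenter is $w$. So $\widetilde F(w)=F(w)$ whenever $F$ is affine on that interval. Applying $\widetilde F$ to $Mz$ takes one instruction. For part 2, take $F=y_\nu$ on $[\nu-\frac14,\nu+\frac14]$ and $F=0$ elsewhere.

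For $w\ge0$, both $\widetilde{\operatorname{clip}}(w)$ and $-\widetilde{\operatorname{clip}}(-w)$ are at least $\min\{w,\frac34\}$, and they equal 1 when $w\ge\frac98$. Let $\operatorname{sg}$ be the $(A+1)$-fold iterate of $w\mapsto\widetilde{\operatorname{clip}}(Mw)$. If $|w|\ge M^{-A}/2$, then $A$ iterations preserve the sign and give modulus at least $\frac12$. The last iteration then gives $\operatorname{sg}(w)=\operatorname{sign}(w)$. Since $|\operatorname{sg}|\le1$ everywhere, $w\operatorname{sg}(w)$ is always within $M^{-A}$ of $|w|$. Part 4 follows from $2\min\{1,z_+\}=1+|z|-|z-1|$.

For part 3, let $W(w)=(-1)^{\lfloor w\rfloor}\operatorname{dist}(w,\mathbb Z)$. If $\operatorname{dist}(w,\mathbb Z)\le\frac38$, then $\widetilde W(w)=W(w)$. Otherwise $(-1)^{\lfloor w\rfloor}\widetilde W(w)\ge\frac14$. Under the stated condition on $z$, it follows that
$$\chi:=\operatorname{sg}(\widetilde W(Mz))=(-1)^{\lfloor Mz\rfloor}.$$
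For $\iota\in\{0,1\}$, let $F_\iota=j/M$ on $[j-\frac14,j+\frac54]$ for each $0\le j<M$ with $j\equiv\iota\pmod 2$, and let $F_\iota=0$ elsewhere. Then
$$\frac{\lfloor Mz\rfloor}M=\frac{1+\chi}2\widetilde F_0(Mz)+\frac{1-\chi}2\widetilde F_1(Mz).\qquad\square$$

**Lemma B.3 (Programs are KANs).** *Consider an $N$-program with $d$ inputs and $P$ instructions. Let $L\ge2\ell P+1$ and $D\ge d+P+1$. On $[0,1]^d$ the program equals a network $f_{\theta^\star}$ of period $\ell$ whose node values are $O(N)$. A bounded number of entries of $\theta^\star$ are $O(N^{1/\ell})$, and all others are $O(1)$.*

*Proof.* Give each instruction a block of $2\ell$ layers. Earlier registers are copied through the block by identity splines from (S3). Write the argument of $\phi_k$ as $Nv$, so that $v$ is an affine combination of registers with $O(1)$ coefficients.

The first layer of the block computes the two nodes $\pm N^{1/\ell}v$. By (S3), it uses $O(1)$ coefficients of size $O(N^{1/\ell})$. Each of the next $\ell-1$ layers has free SiLU weights. It multiplies both nodes by $N^{1/\ell}$, using four weights $\pm N^{1/\ell}$ and the identity
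$$\operatorname{SiLU}(u)-\operatorname{SiLU}(-u)=u.$$
The following layer applies $\phi_k$ to the node $Nv$, and the rest of the block copies the result. After the last block, the remaining layers copy the last register to the output. All other parameters are zero. $\square$

### B.2 Approximation theorem

Fix $\mathbf s\in(0,\infty)^t$. Starting from $[0,1)^t$, halve all boxes along one coordinate at a time. If coordinate $i$ has been halved $k_i$ times after $k$ steps, choose next a coordinate with $k_i\le k\tilde s/s_i$. One exists because $\sum_i\tilde s/s_i=1$. By induction $k_i\le k\tilde s/s_i+1$ for all $i$, and therefore also $k_i\ge k\tilde s/s_i-t$. After $k$ steps we have a partition $\mathcal Q_k$ into $2^k$ congruent boxes with sides $\asymp2^{-k\tilde s/s_i}$.

A *grid tree* is a tree of boxes with root $[0,1)^t$, in which the children of a box are the cells of a uniform $b_1\times\dots\times b_t$ subdivision. The numbers $b_i$ may vary from box to box.

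Steps 1 and 2 of the next proof are the adaptive partition argument of Birman and Solomyak (1967); see Akakpo (2012) for the anisotropic case. Step 3 makes the height bounded. It uses variable branching, as in the search trees of Andersson and Nilsson (1993).

**Lemma B.4 (Shallow trees).** *Let $v\in\{2,\infty\}$, and let $g\in\mathcal B^{\mathbf s}_{p,q}([0,1]^t)$ be bounded, with $\bar s<r$. Suppose that $p\ge v$ or $\tilde s\ge(1+\delta)/p-1/v$. Put $R=\lceil2(1+\delta)/\delta^2\rceil$. For every $N$ there are a grid tree with $O(N)$ vertices and height at most $R+1$, and a function $g_N$ that agrees on each leaf with an element of $\mathcal P$, such that*
$$\|g_N\|_\infty\lesssim1,\qquad\|g-g_N\|_{L^v}\lesssim N^{-\tilde s}.$$

*Proof.* We may assume $N=2^{k_0}$. If $p>v$, replace $p$ by $v$.

*Step 1: Local errors.* Let $\Psi_Q\in\mathcal P$ be a best approximation of $g$ in $L^p(Q)$. Then
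$$\|\Psi_Q\|_{L^\infty(Q)}\lesssim|Q|^{-1/p}\|g\|_{L^p(Q)}\lesssim1.$$
Put $S_k=\sum_{Q\in\mathcal Q_k}\Psi_Q\mathbf 1_Q$. Summing (1) over $Q\in\mathcal Q_k$ and using the Besov condition gives $\|g-S_k\|_{L^p}\lesssim2^{-k\tilde s}$. If $p=v$, take $g_N=S_{k_0}$ and a tree of height one.

Now let $p<v$ and $\omega=1/p-1/v$, so that $p(\tilde s-\omega)\ge\delta$. Let $Q\in\mathcal Q_k$ and $j\ge k$. The function $S_{j+1}-S_j$ is polynomial on each box of $\mathcal Q_{j+1}$. Equivalence of norms and $\ell^p\subset\ell^v$ give
$$\|S_{j+1}-S_j\|_{L^v(Q)}\lesssim2^{j\omega}\|S_{j+1}-S_j\|_{L^p(Q)}.$$
As a sequence indexed by $Q\in\mathcal Q_k$, the right side has $\ell^p$ quasi-norm $O(2^{-j(\tilde s-\omega)})$. Since $S_j\to g$ almost everywhere, summing over $j\ge k$ shows that $\varepsilon_Q=\|g-\Psi_Q\|_{L^v(Q)}$ satisfies
$$\sum_{Q\in\mathcal Q_k}\varepsilon_Q^p\lesssim2^{-kp(\tilde s-\omega)}. \tag{4}$$

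*Step 2: Adaptive partition.* Start from $\mathcal Q_{k_0}$, and recursively split a box into its two halves whenever $\varepsilon_Q>N^{-\tilde s-1/v}$. By (4),
$$\#\{\text{split boxes in }\mathcal Q_{k_0+j}\}\lesssim N2^{-\delta j}. \tag{5}$$
The process therefore ends with $O(N)$ boxes. Let $g_N=\Psi_Q$ on each final box $Q$. Its $L^v$ error is $O(N^{1/v}N^{-\tilde s-1/v})=O(N^{-\tilde s})$.

*Step 3: Reducing the height.* For $Q\in\mathcal Q_{k_0}$, let $n_Q$ be the number of split boxes contained in $Q$. Let $h_Q$ be the number of levels at which they occur, and put $a_Q=\lceil h_Q/R\rceil$.

Give the root the children $\mathcal Q_{k_0}$. If a vertex contained in $Q$ was split in Step 2, give it as children all of its $2^{a_Q}$ dyadic descendants $a_Q$ levels down. Every other vertex is a leaf. This grid tree has height at most $R+1$, and each leaf lies in a final box of Step 2. The number of vertices is at most $1+N+\sum_Qn_Q2^{a_Q}$.

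Fix $h\ge1$. By (5), there are $O(N2^{-\delta h})$ boxes $Q$ with $h_Q=h$. For $0\le j<h$, the number of split boxes of level $k_0+j$ inside them is at most a constant times
$$\min\{N2^{-\delta j},\ 2^jN2^{-\delta h}\}\le N2^{-\delta^2h/(1+\delta)}.$$
Here we bounded the minimum by the geometric mean with weights $1/(1+\delta)$ and $\delta/(1+\delta)$. By the choice of $R$,
$$\sum_Qn_Q2^{a_Q}\lesssim N\sum_{h\ge1}h\,2^{h/R-\delta^2h/(1+\delta)}\lesssim N.\qquad\square$$

Encoding a cell of a uniform grid by one number and then reading a table is a familiar device (Shen et al., 2021; Schmidt-Hieber, 2021). We apply it at each level of the tree.

**Lemma B.5 (Approximation by programs).** *Let $g$ and $v$ be as in Lemma B.4, and let $A\in\mathbb N$. There are an $N$-program $\hat g$ and a Borel set $Z\subset[0,1]^t$ of measure $O(N^{-A})$ such that*
$$\|g-\hat g\|_{L^v([0,1]^t\setminus Z)}\lesssim N^{-\tilde s}.$$
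*For $v=\infty$ the bound holds at every point outside $Z$. The number of instructions depends only on $(t,r,\delta,A)$.*

*Proof.* Take the tree of Lemma B.4. Choose an integer $M\asymp N$ that is at least $N\vee3$ and at least the number of vertices. Label the vertices by integers in $[0,M)$, giving the root label 0 and siblings consecutive labels.

For a vertex $\nu$, let $b_i(\nu)$ be its subdivision numbers, let $e_i(\nu)=\prod_{i'<i}b_{i'}(\nu)$, and let $c(\nu)$ be the first label among its children. Order the children so that the one in position $(j_1,\dots,j_t)$ has label $c(\nu)+\sum_ie_i(\nu)j_i$. At a leaf put $b_i(\nu)=1$ and $c(\nu)=\nu$.

Suppose $x$ lies in the box $\nu$ and has local coordinates $u\in[0,1)^t$ there. One step of descent is
$$j_i=\lfloor b_iu_i\rfloor,\qquad u_i'=M\Big(\frac{b_i}Mu_i\Big)-M\frac{j_i}M,\qquad \frac{\nu'}M=\frac cM+M\sum_i\frac{e_i}M\frac{j_i}M .$$
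Keep $\nu/M$ and $u$ in registers. Part 2 of Lemma B.2 supplies $b_i/M$, $e_i/M$ and $c/M$. Parts 1 and 3 supply $(b_i/M)u_i$ and $j_i/M$. Part 1 then supplies $u'$ and $\nu'/M$, whose entries lie in $[0,1]$. The step is exact unless $\operatorname{dist}(b_iu_i,\mathbb Z)<M^{-A}$ for some $i$.

Start from $(\nu,u)=(0,x)$ and take $R+1$ steps. Let $Z$ be the set of $x$ for which the exact descent meets this exception. If $x$ is uniform, then $u$ is uniform given the current box, and each $b_i$ is an integer. Hence $|Z|\le2t(R+1)M^{-A}$.

Outside $Z$, the program reaches the leaf that contains $x$. There $g_N$ is a polynomial in $u$ with $r^t$ coefficients, each $O(1)$ because $g_N$ is bounded. Look them up by part 2 and evaluate the polynomial by part 1. This gives $\hat g=g_N$ outside $Z$. Finally, add to $Z$ the boundary of the cube and, when $v=\infty$, a null set outside which the essential supremum bound holds pointwise. $\square$

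### B.3 Compositional approximation

Assumption (A1) is the case $J=1$ of (D1), with $\tilde s^*=\tilde s$. From now on we treat the two settings together.

**Lemma B.6.** *Assume (D1), (D2) and (A2). For all large $N$ there is an $N$-program $\hat f$ with*
$$\|\hat f-f_0\|_{L^2(P_X)}\lesssim N^{-\tilde s^*}.$$
*Its number of instructions is at most a constant $P=P(\bar J,\bar d,r,\delta)$.*

*Proof.* Put $\eta=N^{-r}$ and $A=r(\bar d+2)$. Apply Lemma B.5 to each component of $g_j$, with $v=2$ for $j=1$ and $v=\infty$ for $j\ge2$. Call the resulting vector of programs $\hat g_j$. Let $Z_j\subset[0,1]^{d^{(j-1)}}$ be the set on which some component meets its exceptional set, so that $|Z_j|\lesssim N^{-A}$. Let $\operatorname{cl}$ be the map in part 4 of Lemma B.2, applied coordinatewise.

Let $U_0=X\sim P_X$, and define
$$U_j=(1-3\eta)\operatorname{cl}\big(\hat g_j(U_{j-1})\big)+\zeta_j\quad(1\le j<J),\qquad \hat f(X)=U_J=\hat g_J(U_{J-1}).$$
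The shifts $\zeta_j\in[\eta,2\eta]^{d^{(j)}}$ are chosen below. For $j<J$, the vector $U_j$ lies in the unit cube. It is within $O(\eta)$ of the projection of $\hat g_j(U_{j-1})$ onto that cube.

Choose the shifts in order. If $\zeta_j$ were uniform and independent of $X$, we would have
$$\mathbb P(U_j\in Z_{j+1})\le\eta^{-\bar d}|Z_{j+1}|\lesssim N^{-2r}.$$
By Fubini's theorem, some deterministic $\zeta_j$ satisfies the same bound. Also $\mathbb P(U_0\in Z_1)\lesssim N^{-2r}$ by (A2). Thus the event $G$ that $U_{j-1}\notin Z_j$ for all $j$ has $\mathbb P(G^c)\lesssim N^{-2r}$.

Projection onto the cube does not increase the distance to a point of the cube, and $\tilde s^{(j)}<r$. Therefore
$$\mathbb E\big[\mathbf 1_G\,\|g_j(U_{j-1})-U_j\|_\infty^2\big]\lesssim N^{-2\tilde s^{(j)}},\qquad 1\le j\le J.$$
For $j=1$ this uses (A2), and for $j\ge2$ it uses the pointwise bound of Lemma B.5.

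Let $F_j=g_J\circ\dots\circ g_{j+1}$, with $F_J$ the identity. This map is Hölder with exponent $\Gamma_j\le1$, and
$$f_0(X)-\hat f(X)=\sum_{j=1}^J\big[F_j(g_j(U_{j-1}))-F_j(U_j)\big].$$
By Jensen's inequality, the $j$-th term has $L^2$ norm $O(N^{-\tilde s^{(j)}\Gamma_j})$ on $G$. Both $f_0$ and $\hat f$ are bounded, so $G^c$ contributes $O(N^{-r})$. $\square$

### B.4 Model complexity

For $\rho\ge2$, let $\mathcal I_\rho$ index the free SiLU weights and the spline coefficients with $|k|\le2\rho+m+1$. Then $|\mathcal I_\rho|\lesssim\rho$, and these parameters determine every edge function on $[-\rho,\rho]$.

Call $\theta$ *$\rho$-confined* if its entries in $\mathcal I_\rho$ are bounded by $\rho$, and all input and hidden nodes are bounded by $\rho-1$ on $[0,1]^d$. Let $\mathcal F(\rho)$ be the set of functions $\bar f_\theta$ with $\theta$ $\rho$-confined. Put $\bar D=D\vee d$.

**Lemma B.7.**

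1. *Let $\theta^\star$ be $\rho$-confined and let $0<\epsilon\le1$. If $\theta$ differs from $\theta^\star$ by at most $\eta=\epsilon(8\bar D\rho)^{-L}$ in each entry of $\mathcal I_\rho$, then $\|f_\theta-f_{\theta^\star}\|_\infty\le\epsilon$.*
2. *$\log\mathcal N(\epsilon,\mathcal F(\rho),\|\cdot\|_\infty)\lesssim\rho\log(\rho/\epsilon)$ for $0<\epsilon\le1$.*
3. *For a network of period $\ell$ satisfying (B2), there is $c>0$ such that, for large $\rho$,*
$$\Pi(\theta\text{ is not }\rho\text{-confined})\le\exp\{-cV(\rho^{1/\ell})\}.$$

*Proof.* (1) Let $E_l$ be the largest difference between corresponding node values after $l$ layers, so $E_0=0$. Suppose $E_l\le(8\bar D\rho)^l\eta$ for some $l<L$. Then $E_l\le1$, so both networks have these node values in $[-\rho,\rho]$. On that interval, corresponding edges differ by at most $(1+\rho)\eta$. The edges of $\theta^\star$ are $6\rho$-Lipschitz there, by (S2) and $|\operatorname{SiLU}'|\le2$. Hence
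$$E_{l+1}\le\bar D(2\rho\eta+6\rho E_l)\le(8\bar D\rho)^{l+1}\eta .$$

(2) Divide $[-\rho,\rho]^{\mathcal I_\rho}$ into cubes of side at most $\eta$. From each cube that contains the restriction of a confined parameter, choose one such parameter. Then apply part 1 and the fact that clipping is 1-Lipschitz.

(3) Put $T=(\rho-1)^{1/\ell}/(2\bar D)$, which is at least 1 for large $\rho$. Suppose that all entries in $\mathcal I_\rho$ are bounded by $T$. Consider a layer whose inputs are bounded by some $z\in[1,\rho]$. Its outputs are bounded by $\bar DT$ if it has no SiLU terms, and by $\bar DT(1+z)\le2\bar DTz$ otherwise. By induction, the outputs of $\Phi_l$ are bounded by
$$(2\bar DT)^{1+(l\bmod\ell)}\le\rho-1,$$
so $\theta$ is confined. By (B2) and a union bound, the supposition fails with probability $O(\rho\,e^{-c_4V(T)/2})$. Finally, $V(T)\asymp V(\rho^{1/\ell})$ for both forms of $V$ that we use. $\square$

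## C Proofs on posterior concentration

Set $L_*=2\ell P+1$ and $D_*=\bar d+P+1$, with $P$ from Lemma B.6. Under (A1), take $\bar J=1$ and $\bar d=d$. Write $s=\tilde s^*$.

### C.1 Prior mass

**Lemma C.1.** *Assume (D1), (D2), (A2), (A3), (B1) and (B3). Let $L\ge L_*$ and $D\ge D_*$. Suppose that the network has period $\ell$ or that all of its SiLU weights are free. Then, for some $C_1$ and all large $N$,*
$$-\log\Pi(\mathsf d\le C_1N^{-s})\lesssim N\log N+V(N^{1/\ell}).$$

*Proof.* Lemmas B.6 and B.3 give a $\rho$-confined $\theta^\star$, with $\rho\asymp N$, such that $\|f_{\theta^\star}-f_0\|_{L^2(P_X)}\lesssim N^{-s}$. Clipping does not increase the distance to $f_0$. By part 1 of Lemma B.7, it suffices that $|\sigma^2-\sigma_0^2|\le N^{-s}$ and that
$$|\theta_i-\theta_i^\star|\le\eta:=N^{-s}(8\bar D\rho)^{-L}\qquad\text{for all }i\in\mathcal I_\rho.$$
The first event has probability $\gtrsim N^{-s}$. By (B1), the negative log-probability of the second is at most
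$$|\mathcal I_\rho|\log\frac1{2c_1\eta}+c_2\sum_{i\in\mathcal I_\rho}V(|\theta_i^\star|+1).$$
The first term is $O(N\log N)$. The sum has $O(1)$ terms of size $O(V(N^{1/\ell}))$ and $O(N)$ bounded terms. $\square$

### C.2 Proof of Theorem 3.1 and its compositional version

We verify (3) with $\bar\epsilon_n=C_1N_n^{-s}$ and $\mathcal F_n=\mathcal F(\rho_n)$. With $K$ a large constant, choose the sequences as follows, up to rounding.

| Case | $N_n$ | $\rho_n$ | $\epsilon_n$ |
|---|---|---|---|
| $\kappa>1$ | $n^{1/(2s+\kappa)}$ | $KN_n$ | $N_n^{-s}$ |
| $\kappa=1$ | $(n/\log n)^{1/(2s+1)}$ | $KN_n\log n$ | $N_n^{-s}(\log n)^{1/2}$ |
| $V(u)=u^\ell\log(e+u)$ | $(n/\log n)^{1/(2s+1)}$ | $KN_n$ | $N_n^{-s}$ |

In each row $N_n\log N_n+V(N_n^{1/\ell})\asymp n\bar\epsilon_n^2$, so Lemma C.1 gives the first condition.

In each row $V(\rho_n^{1/\ell})\gtrsim Kn\bar\epsilon_n^2$, with a constant independent of $K\ge1$. For large $K$, part 3 of Lemma B.7 gives the second condition.

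By part 2 of Lemma B.7, the entropy is $O(\rho_n\log n)=O(n\epsilon_n^2)$. This is the third condition. $\square$

### C.3 Proof of Theorem 3.5

*Step 1: A random Besov function.* Use the partitions $\mathcal Q_k$ of Appendix B.2 with $t=d$. Fix a nonzero $\beta\in C_c^\infty((0,1)^d)$ with $|\beta|\le1$, and let $\beta_Q$ be its affine copy on $Q$. With independent uniform signs $\chi_Q$, put
$$G_k=\sum_{Q\in\mathcal Q_k}\chi_Q\beta_Q,\qquad f_0=\sum_{k\ge1}\lambda_kG_k,\qquad\lambda_k=c_0\,2^{-k\tilde s-\sqrt k}.$$
Bounding differences by derivatives gives
$$w_{r_0,\infty}\big(G_k,(2^{-j/s_i})_i\big)\lesssim\min\{1,\ 2^{-(j-k\tilde s)r_0/\bar s}\}.$$
Since $r_0>\bar s$, it follows that $\|G_k\|_{\mathcal B^{\mathbf s}_{p,q}}\lesssim2^{k\tilde s}$. The quasi-norm raised to the power $\min\{1,p,q\}$ is subadditive. So for small $c_0$ and every choice of signs, $f_0$ lies in the unit ball and $\|f_0\|_\infty\le1$.

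*Step 2: Small prior mass.* Fix $g\in L^2$, and condition on the signs at all levels other than $k$. For each $Q\in\mathcal Q_k$, at least one value of $\chi_Q$ gives
$$\|f_0-g\|_{L^2(Q)}^2\ge\lambda_k^2\,2^{-k}\|\beta\|_{L^2}^2.$$
By Hoeffding's inequality, this holds for at least a quarter of the boxes, except with probability $e^{-2^k/8}$. In that case $\|f_0-g\|_{L^2}\ge3\eta_k$, where $\eta_k=\lambda_k\|\beta\|_{L^2}/6$.

Let $\rho_k=2^k/k^2$, for large $k$. By Lemma B.7, the class $\mathcal F(\rho_k)$ has an $\eta_k$-net of log-cardinality $O(2^k/k)$. A union bound and the Borel–Cantelli lemma show that, almost surely, $f_0$ is at $L^2$ distance at least $2\eta_k$ from $\mathcal F(\rho_k)$ for all large $k$. Fix such an $f_0$, and define
$$\varphi(\epsilon)=-\log\Pi(\|\bar f_\theta-f_0\|_{L^2}\le\epsilon).$$
Part 3 of Lemma B.7 gives $\varphi(\eta_k)\gtrsim\rho_k^\kappa$. Since $\varphi$ is monotone and $\eta_{k+1}\asymp\eta_k$,
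$$\varphi(\epsilon)\ge\epsilon^{-\kappa/\tilde s+o(1)}\qquad(\epsilon\to0). \tag{6}$$

*Step 3: Small posterior mass.* We compare prior masses at two radii, as in Castillo (2008). Decreasing $a$ enlarges the ball, so we may assume $a<1/2$. We may also assume that $\varphi$ is finite, since otherwise the ball eventually has posterior mass zero.

Put $\varphi_j=\varphi(2^{-ja})$. For every $K$, there are infinitely many $j$ with
$$\varphi_j-\varphi_{j-1}\ge K2^{j(1-2a)}. \tag{7}$$
Otherwise summation would give $\varphi_j\lesssim2^{j(1-2a)}$. This contradicts (6), because $a\kappa/\tilde s>1-2a$.

Take $n=2^j$ with $j$ as in (7). Since $\mathbb E\Lambda_n^\tau\le1$, the integral of $\Lambda_n^\tau$ over the ball of radius $n^{-a}$ has expectation at most $e^{-\varphi_j}$. By (B3),
$$\Pi(\mathsf d\le3n^{-a})\gtrsim n^{-a}e^{-\varphi_{j-1}}.$$
So (2) bounds the normalizing constant from below by $\exp(-\varphi_{j-1}-C_2n^{1-2a})$, with probability tending to one. The constant $C_2$ does not depend on $K$. Along this subsequence, the expected posterior mass of the ball is at most
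$$\exp\{-(K-C_2)n^{1-2a}\}+o(1),$$
which tends to zero for $K>C_2$.

Under the hypotheses of Theorem 3.1, Lemma C.1 and (2) bound the normalizing constant from below by $\exp(-n^{\kappa/(2\tilde s+\kappa)+o(1)})$ along the full sequence. By (6), the numerator has expectation at most $\exp(-n^{a\kappa/\tilde s-o(1)})$. Since $a\kappa/\tilde s>\kappa/(2\tilde s+\kappa)$, the last assertion follows. $\square$

### C.4 Proof of Theorem 3.6 and its compositional version

We follow the argument of Bhattacharya et al. (2019). Since $\ell\ge\alpha$, we have $V(N^{1/\ell})\le N$. Take $N\asymp(n/\log n)^{1/(2s+1)}$ and $\bar\epsilon_n=C_1N^{-s}$. By Lemma C.1 and (2), there is a constant $C_3$ such that
$$\int\Lambda_n^\tau\,d\Pi\ge e^{-C_3n\bar\epsilon_n^2}$$
with probability tending to one.

For densities $p_1$ and $p_0$,
$$\int p_1^\tau p_0^{1-\tau}\le1-\min\{\tau,1-\tau\}\int(\sqrt{p_1}-\sqrt{p_0})^2 .$$
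Hence $\mathbb E\Lambda_n^\tau\le e^{-cn\mathsf d^2}$ for some $c>0$. By Fubini's theorem,
$$\mathbb E\,\Pi_\tau(\mathsf d>M_n\bar\epsilon_n\mid\mathcal D_n)\le\exp\{(C_3-cM_n^2)\,n\bar\epsilon_n^2\}+o(1)\longrightarrow0.\qquad\square$$
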